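\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vA}{\mathbf{A}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Convergence Proof Based on Sign Patterns\\
for the Error Function Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonconvex models for sparse recovery are often minimized by the iterative
reweighted $L_1$ (IRL1) algorithm. For the error function regularization, Guo,
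Lou, Qin, and Yan showed that the IRL1 iterates are bounded and accumulate only
at stationary points, in both a constrained and an unconstrained formulation.
Boundedness is the main difficulty, because the objective is not coercive. We
give one short proof for both formulations, with no added assumption. The dual
vector of a single subproblem bounds all the iterates that have the same sign
pattern as its solution, and there are only finitely many sign patterns.
Stationarity follows from a standard majorization inequality. In the constrained
formulation, the same observation shows that the iterates are eventually
constant.
\end{abstract}

\noindent\textbf{Keywords:} error function, iterative reweighted $L_1$,
compressed sensing, sign pattern

\section{Introduction}\label{sec:intro}

Compressed sensing seeks a sparse signal from fewer linear measurements than
unknowns. The $L_1$ norm makes this a convex problem, but it also shrinks large
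entries. A common remedy is a regularization that flattens out as an entry
grows. Guo, Lou, Qin, and Yan \cite{GLQY} proposed one based on the error
function (ERF), which Zhou \cite{Zhou} later extended to a two-parameter family.
They minimize it by the iterative reweighted $L_1$ (IRL1) algorithm \cite{CWB}.
Their main theoretical result is that the iterates are bounded and that every
accumulation point is stationary. It is proved once for a constrained model and
once for an unconstrained model \cite[Theorems~4 and~5]{GLQY}.

Flatness is what makes this result nontrivial. The usual way to bound the
iterates of a descent method is to place them in a bounded level set. Such sets
are available for the $L_p$ regularization studied by Chen and Zhou \cite{CZ},
and Yu and Pong \cite{YP} assume them. For a difference-of-convex algorithm with
the transformed $L_1$ regularization, Zhang and Xin \cite[Theorem~3.1]{ZX}
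obtain one by requiring a large regularization parameter. The level sets of the
ERF models can be unbounded. Guo et al.\ therefore decompose each iterate. They
move in both directions along a kernel vector until an entry vanishes, and repeat
until the iterate is a convex combination of solutions supported on linearly
independent columns. These solutions are then bounded separately for each model.

In this paper, we show that no decomposition is needed. Our contributions are
the following:
\begin{enumerate}
\item[(a)] We derive boundedness by taking one inner product in the optimality
condition of the subproblem;
\item[(b)] We obtain Theorems~4 and~5 of \cite{GLQY} from a single proof, for
every matrix, starting point, and choice of subproblem solutions;
\item[(c)] We show by the same identity that the constrained iteration becomes
constant after finitely many steps.
\end{enumerate}

Several ingredients are known. The stationarity step of our proof is the
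majorization-minimization argument of Razaviyayn, Hong, and Luo
\cite[Theorem~1]{RHL}, which we write out in full. That argument does not give
boundedness or the existence of an accumulation point. It is also classical that
a dual certificate for $L_1$ minimization depends on the solution only through
its signs; see Fuchs \cite{Fuchs}. For weighted least squares, bounds that do not
depend on the weights were given by Stewart \cite{Stewart} and O'Leary
\cite{OLeary}. What we add is the use of the weights and the certificate of one
IRL1 step to control the iterates of other steps.

Section~\ref{sec:prelim} recalls the models and the algorithm.
Section~\ref{sec:conv} contains the proof, followed by a comparison with the
original argument and by finite termination. Section~\ref{sec:conclude}
concludes.

\section{Preliminaries}\label{sec:prelim}

Vectors and matrices are set in bold, and $x_j$ is the $j$-th entry of $\vx$.
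The absolute value $|\vx|$, the product $\odot$, and inequalities between vectors
are taken entry by entry. We call $\sign(\vx)\in\{-1,0,1\}^n$ the \emph{sign
pattern} of $\vx$. The subdifferential $\partial\|\vx\|_1$ consists of all
$\vp\in[-1,1]^n$ such that $p_j=\sign(x_j)$ whenever $x_j\neq0$.

\subsection{Sparsity-promoting models}

For $\sigma>0$, the ERF regularization of $\vx\in\R^n$ is
\[
J_\sigma(\vx)=\sum_{j=1}^n\Phi_\sigma(|x_j|),\qquad
\Phi_\sigma(t)=\int_0^t e^{-\tau^2/\sigma^2}\,d\tau .
\]
Given $\vA\in\R^{m\times n}$ and $\vb\in\R^m$, both models of \cite{GLQY} have
the form
\begin{equation}\label{eq:model}
\min_{\vx\in X}\ F(\vx):=\lambda J_\sigma(\vx)+\tfrac12\|\vA\vx-\vb\|_2^2 .
\end{equation}
\begin{itemize}
\item In the \emph{constrained formulation}, $X=\{\vx:\vA\vx=\vb\}$ is nonempty
and $\lambda=1$, so that $F=J_\sigma$ on $X$.
\item In the \emph{unconstrained formulation}, $X=\R^n$ and $\lambda>0$.
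\end{itemize}

\subsection{Optimization techniques}

Define the positive weights $w_j(\vx)=\Phi_\sigma'(|x_j|)=e^{-x_j^2/\sigma^2}$.
Starting from any $\vx^1\in\R^n$, IRL1 sets $\vw^k=\vw(\vx^k)$ and chooses
\begin{equation}\label{eq:irl1}
\vx^{k+1}\in\argmin_{\vz\in X}\
\lambda\ip{\vw^k}{|\vz|}+\tfrac12\|\vA\vz-\vb\|_2^2 .
\end{equation}
A minimizer exists because $X$ is closed and this objective is continuous and
coercive. Up to an additive constant, the objective equals $Q(\vz;\vx^k)$, where
\[
Q(\vz;\vx):=\lambda J_\sigma(\vx)+\lambda\ip{\vw(\vx)}{|\vz|-|\vx|}
+\tfrac12\|\vA\vz-\vb\|_2^2 .
\]
The function $Q$ is continuous. Since $\Phi_\sigma'$ is strictly decreasing on
$[0,\infty)$, the graph of $\Phi_\sigma$ lies below its tangents there. Hence
\begin{equation}\label{eq:major}
F(\vz)\le Q(\vz;\vx),\quad\text{with equality if and only if }|\vz|=|\vx| .
\end{equation}

The only optimization result we quote is the first-order condition for convex
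problems \cite[Theorems~23.8 and~27.4]{Rock}: a finite convex function attains
its minimum over an affine set at a point of that set if and only if one of its
subgradients at that point is normal to the set. Thus $\bar\vx\in X$ minimizes
$Q(\cdot\,;\vx)$ over $X$ if and only if
\begin{equation}\label{eq:kkt}
\lambda\,\vw(\vx)\odot\vp=\vA^\top\vy
\quad\text{for some }\vp\in\partial\|\bar\vx\|_1 ,
\end{equation}
where $\vy$ is some vector of $\R^m$ in the constrained formulation, and
$\vy=\vb-\vA\bar\vx$ in the unconstrained one. As in \cite{GLQY}, a point
$\vx^*\in X$ is \emph{stationary} for \eqref{eq:model} if \eqref{eq:kkt} holds
with $\vx=\bar\vx=\vx^*$. Equivalently, $\vx^*$ minimizes $Q(\cdot\,;\vx^*)$
over $X$.

\section{Convergence analysis}\label{sec:conv}

\subsection{Constrained and unconstrained formulations}

The following statement comprises Theorems~4 and~5 of \cite{GLQY}.

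\begin{theorem}\label{thm:main}
In either formulation, every sequence $\{\vx^k\}_{k\ge1}$ that satisfies
\eqref{eq:irl1} is bounded, and so has a convergent subsequence. Each of its
accumulation points is stationary for \eqref{eq:model}.
\end{theorem}

\begin{proof}
\emph{Descent.} After discarding the first iterate if necessary, all iterates lie
in $X$. By \eqref{eq:major} and \eqref{eq:irl1},
\begin{equation}\label{eq:descent}
F(\vx^{k+1})\le Q(\vx^{k+1};\vx^k)\le Q(\vz;\vx^k)
\quad\text{for all }\vz\in X .
\end{equation}
Taking $\vz=\vx^k$ shows that $F(\vx^k)$ is nonincreasing. In particular,
$\frac12\|\vA\vx^k-\vb\|_2^2\le F(\vx^1)$, so $\{\vA\vx^k\}$ is bounded.

\emph{Boundedness.} Fix $k$. By \eqref{eq:kkt}, we have
$\lambda\vw^k\odot\vp=\vA^\top\vy^k$ for some $\vp\in\partial\|\vx^{k+1}\|_1$ and
$\vy^k\in\R^m$. If $\vz$ has the sign pattern of $\vx^{k+1}$, then
$\vp\odot\vz=|\vz|$. Taking the inner product with $\vz$ therefore gives
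\begin{equation}\label{eq:key}
\lambda\ip{\vw^k}{|\vz|}=\ip{\vy^k}{\vA\vz}
\quad\text{whenever }\sign(\vz)=\sign(\vx^{k+1}) .
\end{equation}
Keep $k$ fixed, and let $\vz$ run over all iterates with this sign pattern. The
right side stays bounded, and the left side is a fixed norm of $\vz$ because
$\vw^k>\mathbf 0$. So these iterates form a bounded set. There are at most $3^n$
sign patterns, and hence the whole sequence is bounded.

\emph{Stationarity.} Let $\vx^{k_i}\to\vx^*$. Then $\vx^*\in X$, and the monotone
sequence $F(\vx^k)$ tends to $F(\vx^*)$. Passing to the limit in
\eqref{eq:descent} along $k=k_i$ yields
\[
Q(\vx^*;\vx^*)=F(\vx^*)\le Q(\vz;\vx^*)\quad\text{for all }\vz\in X ,
\]
so $\vx^*$ is stationary.
\end{proof}

\subsection{Comparison and remarks}

The shortest earlier route known to us would combine the boundedness proofs of
\cite{GLQY} with the stationarity argument of \cite{RHL}. Identity \eqref{eq:key}
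replaces the whole first part. It removes the motion along kernel vectors, the
recursion on supports, the convex hulls, and the inversion of Gram matrices of
independent columns. Compared with \cite{GLQY} itself, the proof also dispenses
with a convergent subsequence of subgradients and with the relation
$\vx^{k+1}-\vx^k\to\mathbf 0$. That relation needs an argument beyond the descent
inequality in \cite{GLQY}, which involves only the magnitudes of the iterates and
their images under $\vA$.

The following remarks are not needed for Theorem~\ref{thm:main}.

\begin{remark}[Descent alone is not enough]
Level sets can be unbounded even when IRL1 starts from an $L_1$ minimizer. Take
$\sigma=1$, $\vb=(1,1,1)^\top$, and
$\vA=[\,\mathbf I_3\ \ \vb/4\ \ \vb/4\,]$. If $\vA\vx=\vb$ and $s=x_4+x_5$, then
$\|\vx\|_1\ge3|1-s/4|+|s|\ge3$. So $\vx^1=(1,1,1,0,0)^\top$ is an $L_1$
minimizer, and $J_\sigma(\vx^1)>3\int_0^1(1-\tau^2)\,d\tau=2$. On the feasible
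line $(0,0,0,4+t,-t)^\top$, $t\in\R$, we have $J_\sigma<\sqrt\pi<2$.
\end{remark}

\begin{remark}[A uniform bound]
The decomposition in \cite{GLQY} gives a bound that does not depend on $\vx^1$,
and so does \eqref{eq:key}. Call a sign pattern admissible if there exist
$\vv>\mathbf 0$ and $\vy$ such that $\ip{\vv}{|\vz|}=\ip{\vy}{\vA\vz}$ for all
$\vz$ with that pattern. Choose one such pair for each admissible pattern, and
let $C$ be the largest of the ratios $\|\vy\|_2/\min_jv_j$. The constant $C$
depends only on $\vA$. By \eqref{eq:key}, the pattern of $\vx^{k+1}$ is
admissible, so
\[
\|\vx^{k+1}\|_1\le C\|\vA\vx^{k+1}\|_2\le C\|\vb\|_2 .
\]
The last step is an equality in the constrained formulation. In the unconstrained
one, \eqref{eq:key} with $\vz=\vx^{k+1}$ gives
$\ip{\vb-\vA\vx^{k+1}}{\vA\vx^{k+1}}\ge0$, and the Cauchy--Schwarz inequality
applies.
\end{remark}

\begin{remark}[Other regularizations]
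The proof of Theorem~\ref{thm:main} remains valid if $\Phi_\sigma$ is replaced by
any concave $C^1$ function $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$ and $\Phi'>0$.
This covers the transformed $L_1$ \cite{ZX} and the generalized error function
\cite{Zhou}. Positivity of $\Phi'$ cannot be dropped. If $\Phi'=0$ on
$[c,\infty)$ with $c>0$, then for $\vA=[\,1\ \ {-1}\,]$ and $\vb=0$ the unbounded
sequence $\vx^k=(kc,kc)^\top$ satisfies \eqref{eq:irl1}.
\end{remark}

\subsection{Finite termination in the constrained formulation}

When $\vA\vz=\vb$, the right side of \eqref{eq:key} does not depend on $\vz$.
This leads to a stronger conclusion, whose proof uses neither boundedness nor
limits. Mangasarian \cite{Mang} proved finite termination of successive
linearization for a concave function on a polyhedron when each linear program
returns a vertex. Here the subproblem may return any of its solutions.

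\begin{theorem}\label{thm:finite}
In the constrained formulation, every sequence that satisfies \eqref{eq:irl1} is
eventually constant, and its final value is stationary for \eqref{eq:model}.
\end{theorem}

\begin{proof}
As before, assume that all iterates lie in $X$. Some sign pattern occurs
infinitely often, so we can fix $k$ such that
$\sign(\vx^{l+1})=\sign(\vx^{k+1})$ for infinitely many $l>k$. For each such $l$,
identity \eqref{eq:key} at step $l$ gives
$\ip{\vw^l}{|\vx^{k+1}|}=\ip{\vy^l}{\vb}=\ip{\vw^l}{|\vx^{l+1}|}$. By
\eqref{eq:major} and \eqref{eq:descent},
\[
F(\vx^{k+1})\le Q(\vx^{k+1};\vx^l)=Q(\vx^{l+1};\vx^l)\le F(\vx^l).
\]
Since $l$ can be arbitrarily large, the nonincreasing sequence $F(\vx^i)$ is
constant for $i>k$.

For $i>k$, equality thus holds throughout
$F(\vx^{i+1})\le Q(\vx^{i+1};\vx^i)\le F(\vx^i)$, and \eqref{eq:major} gives
$|\vx^{i+1}|=|\vx^i|$. The feasible point $\frac12(\vx^i+\vx^{i+1})$ then
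vanishes in every entry where the two iterates differ, and agrees with them
elsewhere. If they differed at all, it would have a smaller weighted $L_1$ norm
than $\vx^{i+1}$, contrary to \eqref{eq:irl1}. Hence $\vx^{i+1}=\vx^i$. This
point minimizes $Q(\cdot\,;\vx^i)$ over $X$, so it is stationary.
\end{proof}

\section{Conclusions and future works}\label{sec:conclude}

The convergence guarantee of \cite{GLQY} follows, for both formulations at once,
from the majorization inequality \eqref{eq:descent} and the identity
\eqref{eq:key}. The identity also gives finite termination under linear equality
constraints. Like the original theorems, our results assume that each subproblem
is solved exactly. Two natural next steps are to allow inexact inner solvers and
to find good bounds on the number of steps in Theorem~\ref{thm:finite}.

\end{document}
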